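# Existence of ε-Optimal Stationary Policies in Deterministic Optimal Control Can Be Equivalent to the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undiscounted deterministic control over an infinite horizon with nonpositive costs. Policies are not required to be measurable. We construct one problem, with state space [0, 1], two controls, and continuous computable data, that has an ε-optimal stationary policy for every ε > 0 if and only if the continuum hypothesis holds. If $2^{\aleph_0}=\aleph_n$ with $n$ finite, the infimum of the attainable ε in this problem is $1-1/n$. We also show that, for the class of problems with countable control sets, existence can be tested on sets of fewer than κ states (κ uncountable) exactly when κ is $\omega_1$-strongly compact.

## 1. PROBLEM FORMULATION AND MAIN RESULTS

Bertsekas and Shreve ([5], Proposition 2) proved that an undiscounted deterministic problem with nonpositive costs and countably many states has an ε-optimal stationary policy for every ε > 0. They asked whether countability can be dispensed with. A short example below shows that it cannot, so the question becomes which uncountable problems have such policies. This paper establishes two limits on any answer. The usual axioms of set theory (ZFC) do not settle the matter even for one computable system on the unit interval. Moreover, no test based on sets of states of bounded cardinality is valid unless large cardinals exist.

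We use the model of [5] with discount factor one. The system is

$$x_{k+1}=f(x_k,u_k),\qquad u_k\in U(x_k),\qquad k=0,1,\dots, \tag{1}$$

where $f:S\times C\to S$ and each $U(x)\subset C$ is nonempty. The cost per stage is a function $g:S\times C\to[-\infty,0]$. A *policy* is a sequence $\pi=(\mu_0,\mu_1,\dots)$ of arbitrary functions with $\mu_k(x)\in U(x)$. We put

$$J_\pi(x_0)=\sum_{k=0}^\infty g[x_k,\mu_k(x_k)],\qquad J^*(x)=\inf_\pi J_\pi(x). \tag{2}$$

A *stationary* policy $(\mu,\mu,\dots)$ is denoted by $\mu$. A policy $\pi$ is *ε-optimal on* $T\subset S$ if for all $x\in T$

$$J_\pi(x)\le\begin{cases}J^*(x)+\varepsilon&\text{if }J^*(x)>-\infty,\\ -1/\varepsilon&\text{if }J^*(x)=-\infty.\end{cases}$$

When $T=S$ we simply call it *ε-optimal*. Define

$$\gamma(T)=\inf\{\varepsilon>0\mid\text{some stationary policy is ε-optimal on }T\}, \tag{3}$$

and call $\gamma=\gamma(S)$ the *gap* of the problem. The theorem of Bertsekas and Shreve states that $\gamma=0$ when $S$ is countable.

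Let $\mathbb N=\{0,1,\dots\}$. A function on [0, 1] is *computable* if an algorithm approximates it, to any prescribed uniform accuracy, by continuous piecewise linear functions with rational data.

For a set $A$, let $\mathcal P_\kappa(A)$ be the family of its subsets of cardinality less than κ. An ultrafilter on $\mathcal P_\kappa(A)$ is *fine* if it contains $\{B\mid a\in B\}$ for each $a\in A$. An uncountable cardinal κ is *$\omega_1$-strongly compact* if $\mathcal P_\kappa(A)$ carries a countably complete fine ultrafilter whenever $|A|\ge\kappa$. For such κ there is a measurable cardinal $\le\kappa$ ([1], [2]; see also [10], Theorems 1.7 and 1.8).

The following propositions are proved in ZFC in Section 2.

**PROPOSITION 1.** *The problem $Q$ constructed in Section 2 has $S=[0,1]$ and $U(x)=\{0,1\}$. Its functions $f(\cdot,u)$ and $g(\cdot,u)$ are continuous and are computed by a fixed algorithm. Its gap is*

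$$\gamma=\begin{cases}1-\dfrac1n&\text{if }2^{\aleph_0}=\aleph_n,\quad n=1,2,\dots,\\[2mm] 1&\text{if }2^{\aleph_0}>\aleph_n\text{ for all finite }n.\end{cases} \tag{4}$$

*In particular, $Q$ has an ε-optimal stationary policy for every ε > 0 if and only if the continuum hypothesis holds. Formula (4) also holds for the restriction of $Q$ to a compact invariant set on which $-1\le J^*\le0$.*

**PROPOSITION 2.** *For an uncountable cardinal κ the following are equivalent.*

(a) *κ is $\omega_1$-strongly compact.*

(b) *For every problem in which all sets $U(x)$ are countable, and every ε > 0, the following holds. If each set of fewer than κ states admits a stationary policy that is ε-optimal on it, then there is an ε-optimal stationary policy.*

(c) *For every problem with two controls and $-1\le J^*\le0$, if $\gamma(T)=0$ whenever $|T|<\kappa$, then $\gamma<1$.*

If ZFC is consistent, then each case in (4) is consistent with it [7]. Hence for no rational $\varepsilon\in(0,1)$ does ZFC decide whether $Q$ has an ε-optimal stationary policy. We do not claim that $J^*$ is bounded on all of [0, 1].

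The stationary policies in question cannot be Borel when ε < 1. Indeed, ε-optimality of a given Borel policy for $Q$ is a $\Pi^1_1$ statement about its code. It would therefore persist in a forcing extension in which the second case of (4) holds.

Proposition 2 shows that, for each uncountable κ with no measurable cardinal at or below it, some two-control problem has the largest possible gap although $\gamma(T)=0$ for all $T$ with $|T|<\kappa$. The simplest form of the mechanism behind these failures is the following.

*Counterexample 1.* A state is a table $p=(r_\sigma)$ of nonnegative rewards, indexed by the nonempty finite sequences σ from $\mathbb N$, such that

$$v(p)=\sup_{(k_1,\dots,k_s)}\big[r_{(k_1)}+r_{(k_1,k_2)}+\dots+r_{(k_1,\dots,k_s)}\big]\le1 .$$

The control $k\in\mathbb N$ costs $-r_{(k)}$ and leads to the subtable $p^k=(r_{k\sigma})_\sigma$. Thus $J^*=-v$.

Fix a stationary policy μ and $a>0$, and call $p$ *poor* if $J_\mu(p)>-a$. The zero table is poor. Let $\bar v$ be the supremum of $v$ over the poor tables, and take poor tables $p_k$ with $v(p_k)\to\bar v$. The table $p$ with $r_{(k)}=0$ and $p^k=p_k$ is poor, and $v(p)=\bar v$.

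Suppose $\bar v<1$. For small δ > 0, the table whose first rewards all equal δ and whose subtables all equal $p$ is then poor and has value $\bar v+\delta$. This is impossible. Hence $\bar v=1$, and since $a$ was arbitrary, $\gamma=1$.

The restriction on the control sets in Proposition 2(b) is needed however large κ may be.

*Counterexample 2.* For every infinite cardinal θ there is a problem with θ controls and $-1\le J^*\le0$ in which $\gamma=1$, while $\gamma(T)=0$ whenever $|T|\le\theta$. It is given at the end of Section 2.

The earlier negative results known to us use random transitions. Ornstein [9] gave a stochastic problem with uncountably many states and bounded optimal return in which stationary policies are not uniformly nearly optimal. Blackwell and Ramakrishnan [6] gave a Borel example with at most three gambles at each state, each supported on at most two points. Counterexample 1 is in the spirit of Ornstein's construction. In these examples failure is a theorem of ZFC. In Proposition 1, by contrast, the data are fixed while the gap varies with the size of the continuum.

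The closest result of that type that we know is in learning theory. Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff [4] found a learning problem that is solvable exactly when $2^{\aleph_0}<\aleph_\omega$.

The set theory that we use is known. Proposition 1 rests on Kuratowski's characterization of the cardinals $\aleph_n$ [8], which extends a theorem of Sierpiński. The ultrafilter arguments for Proposition 2 are of the kind by which Bagaria and Magidor [2] and Usuba [10] characterize $\omega_1$-strong compactness through products of Lindelöf spaces.

What is new is a reduction that turns an arbitrary system of finite constraints into a deterministic control problem, whose gap is zero if the system is solvable and maximal otherwise. The reduction represents the value $d$ of an unknown by the evaluation map $\varphi\mapsto\varphi(d)$. That idea is borrowed from the long code of Bellare, Goldreich and Sudan [3].

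## 2. PROOFS OF PROPOSITIONS 1 AND 2

**Proof of Proposition 1.** In Counterexample 1 the controller would do well if it could remember a finite plan. We attach to each state a label that has no effect on costs, and let the controller choose the next label from a menu. The labels will be usable as memory exactly when a given system of constraints is solvable. We then reduce the number of controls to two, choose the constraints, and pass to the unit interval.

A *constraint system* Σ consists of a nonempty set $X$ of unknowns, an infinite set $D$ of values, and a family of constraints. Each constraint specifies a nonempty finite set $F\subset X$ and a set of permitted maps $F\to D$. An *assignment* is a map $c:X\to D$. It is a *solution* if it satisfies every constraint.

Let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$. The set of *labels* is

$$\Lambda=X\times\overline{\mathbb N}^{D}.$$

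An assignment $c$ *reads* the label $(z,\varphi)$ as $\varphi(c(z))$.

An *obstruction* is a list $(z_1,E_1),\dots,(z_q,E_q)$, where $q\ge1$, the $z_t$ are distinct unknowns, and the $E_t$ are finite subsets of $D$, with the following property. No choice of values $c(z_t)\in E_t$ satisfies all the constraints whose unknowns lie in $\{z_1,\dots,z_q\}$. For example, $(z,\varnothing)$ is an obstruction.

Let $I=\mathbb N\times D\times\mathbb N$. A *menu* is a map $M:I\to\Lambda$ for which there is an obstruction such that

$$M(t,d,m)=(z_t,\varphi)\ \text{ for some }\varphi\text{ with }\varphi(d)=m \tag{5}$$

whenever $1\le t\le q$, $d\notin E_t$ and $m\in\mathbb N$. The other entries are unrestricted. Every obstruction has a menu. An assignment $c$ *serves* $M$ if every $m\in\mathbb N$ is the reading of some entry of $M$.

**LEMMA 1.** (a) *If $c$ satisfies all constraints among the unknowns of an obstruction for $M$, then $c$ serves $M$.*

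(b) *If Σ has no solution and Λ is the union of sets $A_1\subset A_2\subset\cdots$, then some $A_j$ contains all the entries of some menu.*

*Proof.* (a) For some $t$ the value $d=c(z_t)$ lies outside $E_t$. By (5), $c$ reads $M(t,d,m)$ as $m$.

(b) Fix $z\in X$. Call $d\in D$ *deficient for $j$* if there is an $m\in\mathbb N$ such that no $(z,\varphi)\in A_j$ has $\varphi(d)=m$.

Suppose that every $j$ has infinitely many deficient values. Choose distinct $d_1,d_2,\dots$, with $d_j$ deficient for $j$, and let $m_j$ be a corresponding missing number. Take φ with $\varphi(d_j)=m_j$ for all $j$. Then $(z,\varphi)$ lies in no $A_j$, a contradiction. Hence for some index $j(z)$ the set $E(z)$ of deficient values is finite.

Some list $(z_1,E(z_1)),\dots,(z_q,E(z_q))$ is an obstruction. Otherwise every $E(z)$ would be nonempty, and any finitely many constraints would be satisfied by a point of the compact space $\prod_zE(z)$. Each constraint defines a closed subset of this space, so Σ would have a solution.

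For this obstruction let $j=\max_tj(z_t)$. By the definition of $E(z_t)$, every entry required by (5) can be chosen in $A_j$. There is at least one such entry because $D$ is infinite, and we repeat it in the unrestricted places. Q.E.D.

We now define a control problem $P$ from Σ and the following parameters:

- a number $b>0$;
- a set $R\subset[0,1]$ containing 0 and arbitrarily small positive numbers;
- nonempty classes $\mathcal M_0\subset\mathcal M_1\subset\cdots$ whose union is the set of all menus.

The classes $\mathcal M_k$ will be needed only to make the state space compact.

A *table* $p$ assigns to each nonempty sequence $\sigma=(k_1,\dots,k_s)$ from $\mathbb N$ a reward $r_\sigma\in R$ and a menu $M_\sigma\in\mathcal M_{k_s}$, subject to

$$\rho_p(\sigma):=\sum_{j=1}^sr_{(k_1,\dots,k_j)}\le b. \tag{6}$$

Put $\rho_p(\varnothing)=0$ and $v(p)=\sup_\sigma\rho_p(\sigma)$. Write $r_k,M_k$ for the entries at $(k)$. Let $p^k$ be the table whose entries at σ are those of $p$ at $k\sigma$. Then

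$$v(p)=\sup_k\,[r_k+v(p^k)]. \tag{7}$$

The states of $P$ are the pairs $(\lambda,p)$ of a label and a table. All controls $(k,i)\in\mathbb N\times I$ are admissible, and

$$f[(\lambda,p),(k,i)]=(M_k(i),p^k),\qquad g[(\lambda,p),(k,i)]=-r_k. \tag{8}$$

Thus $J^*(\lambda,p)=-v(p)\in[-b,0]$.

**LEMMA 2.** *Let $c$ be an assignment, and let $T$ be the set of states $(\lambda,p)$ such that $c$ serves every menu in $p$. Then $\gamma(T)=0$. In particular, if Σ has a solution, then $P$ has gap 0.*

*Proof.* Fix ε > 0. Enumerate the finite sequences from $\mathbb N$, including the empty one, as $\sigma_0,\sigma_1,\dots$. Call σ *good for $p$* if $\rho_p(\sigma)>v(p)-\varepsilon$. If $k\tau$ is good for $p$, then τ is good for $p^k$, since by (7)

$$\rho_{p^k}(\tau)=\rho_p(k\tau)-r_k>v(p)-r_k-\varepsilon\ge v(p^k)-\varepsilon .$$

Define the *plan* at $(\lambda,p)$ as follows. If $c$ reads λ as a finite number $m$ and $\sigma_m$ is good for $p$, the plan is $\sigma_m$. Otherwise the plan is the first sequence in the enumeration that is good for $p$.

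At a state in $T$ with nonempty plan $k\tau$, let μ apply a control $(k,i)$ such that $c$ reads $M_k(i)$ as the index of τ. Elsewhere let μ be arbitrary. In the first case the next state is again in $T$, and its plan is τ.

Starting from $(\lambda,p)\in T$, the policy therefore carries out the whole initial plan σ. All later costs are nonpositive, so

$$J_\mu(\lambda,p)\le-\rho_p(\sigma)<J^*(\lambda,p)+\varepsilon .$$

The last assertion of the lemma follows from Lemma 1(a). Q.E.D.

**LEMMA 3.** *If Σ has no solution, then $P$ has gap $b$.*

*Proof.* Every policy is $b$-optimal, so $\gamma\le b$. Fix a stationary policy μ, a number $a>0$, and a menu $M^0\in\mathcal M_0$. Call a table $p$ *poor* if

$$J_\mu(\lambda,p)>-a\qquad\text{for all }\lambda\in\Lambda .$$

A table with zero rewards is poor. Let $\bar v$ be the supremum of $v$ over the poor tables, and choose poor tables $p_k$ with $v(p_k)\to\bar v$. Define $p$ by

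$$r_k=0,\qquad M_k=M^0,\qquad p^k=p_k,\qquad k=0,1,\dots .$$

Every control at $(\lambda,p)$ leads at no cost to a state with a poor table. Hence $p$ is poor, and $v(p)=\bar v$ by (7).

The sets $A_j=\{\lambda\mid J_\mu(\lambda,p)\ge-a+1/j\}$ increase to Λ. By Lemma 1(b) there are $j$, $k$ and $M\in\mathcal M_k$ such that

$$J_\mu(M(i),p)\ge-a+1/j\qquad\text{for all }i\in I. \tag{9}$$

Suppose that $\bar v<b$, and choose $\delta\in R$ with $0<\delta<\min\{1/j,\ b-\bar v\}$. Form a table $\tilde p$ all of whose subtables $\tilde p^{\,l}$ equal $p$. Its entries at $(k)$ are δ and $M$, and its entries at $(l)$ for $l\ne k$ are 0 and $M^0$. This table satisfies (6), and $v(\tilde p)=\bar v+\delta$.

If μ applies a control $(k,i)$ at $(\lambda,\tilde p)$, its total cost is at least $-\delta-a+1/j>-a$ by (9). If it applies any other control, its total cost exceeds $-a$ because $p$ is poor. Thus $\tilde p$ is poor, contrary to the definition of $\bar v$.

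It follows that $v(p)=b$, so $J_\mu(\lambda,p)>J^*(\lambda,p)+b-a$ for all λ. Since μ and $a$ were arbitrary, $\gamma=b$. Q.E.D.

When $D=\mathbb N$, the problem $P$ has countably many controls, and we can replace it by a problem $P'$ with two. Let $u_0,u_1,\dots$ be a fixed computable sequence in which every control of $P$ occurs infinitely often. In what follows, unprimed symbols refer to $P$.

A state of $P'$ is a pair $(x,L)$, where $x\in S$ and $L=((r_j,x_j))_{j\ge0}$ is a sequence in $R\times S$ with

$$r_j-J^*(x_j)\le b\qquad\text{for all }j. \tag{10}$$

For $x\in S$ put

$$L(x)=\big((-g(x,u_j),\,f(x,u_j))\big)_{j\ge0},\qquad \hat x=(x,L(x)).$$

By (7), $\hat x$ is a state of $P'$. At $(x,L)$, control 0 deletes the first term of $L$ at no cost. Control 1 costs $-r_0$ and leads to $\hat x_0$.

**LEMMA 4.** *The optimal cost of $P'$ lies in $[-b,0]$, and $P'$ has the same gap as $P$. Moreover, let $T'$ be a set of states of $P'$, and let $T$ consist of all the states $x,x_0,x_1,\dots$ occurring in members of $T'$. Then $\gamma'(T')\le\gamma(T)$.*

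*Proof.* Call $(x,L)$ *proper* if $L$ is obtained from $L(x)$ by finitely many deletions, possibly none. From such a state one can imitate every trajectory of $P$ starting at $x$. The only other possibility is to imitate a finite part of one and then use control 0 forever. Hence the optimal cost $J'^*$ equals $J^*(x)$ at a proper state $(x,L)$. At a general state,

$$J'^*(x,L)=\inf_j\,[-r_j+J^*(x_j)]\in[-b,0]. \tag{11}$$

Let ν be a stationary policy for $P'$. Put $\mu(x)=u_j$ if ν, started at $\hat x$, makes exactly $j$ deletions before it first uses control 1. If it never uses control 1, choose $\mu(x)$ arbitrarily. Costs are nonpositive, so $J_\mu(x)\le J'_\nu(\hat x)$. This proves $\gamma\le\gamma'$.

Conversely, let μ be stationary and ε-optimal on $T$, and let δ > 0. At a proper state, let ν use control 1 exactly when the first term of $L$ is $(-g[x,\mu(x)],f[x,\mu(x)])$. Then $J'_\nu(x,L)=J_\mu(x)$ at all proper states. At any other state, let ν use control 1 exactly when

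$$-r_0+J^*(x_0)<J'^*(x,L)+\delta .$$

By (11), the deletions made under this second rule leave $J'^*$ unchanged. After finitely many of them, ν either reaches a proper state or uses control 1 on some term $(r_j,x_j)$. Its total cost is $J_\mu(x)$ in the first case and $-r_j+J_\mu(x_j)$ in the second. For an initial state $(x,L)\in T'$, the cost in either case is at most $J'^*(x,L)+\varepsilon+\delta$.

Thus $\gamma'(T')\le\gamma(T)$. Taking $T'$ to be the whole state space gives $\gamma'\le\gamma$. Q.E.D.

We next choose the constraints. Let $Y=\{0,1\}^{\mathbb N}$ and $n\ge1$. A *corner* in $Y^{n+1}$ consists of a point $z$ and points $z^{(0)},\dots,z^{(n)}$, where $z^{(i)}$ differs from $z$ in coordinate $i$ and in no other. The system $\Sigma_n$ has $X=Y^{n+1}$ and $D=\mathbb N$. Its constraints require that $c$ be nonconstant on each corner.

**LEMMA 5.** *The system $\Sigma_n$ has a solution if and only if $2^{\aleph_0}\le\aleph_n$.*

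*Proof.* Kuratowski's theorem [8] states that $|Y|\le\aleph_n$ if and only if $Y^{n+1}$ is a union of sets $B_0,\dots,B_n$ such that $B_i$ meets every line in coordinate direction $i$ in a countable set.

Given such sets, we may assume that they are disjoint. On each line in direction $i$, number the points of $B_i$ injectively. Assign to $z\in B_i$ an integer coding the pair formed by $i$ and the number of $z$. Then $z$ and $z^{(i)}$ receive different values in every corner at $z$.

Conversely, let $c$ be a solution. Let $B_i$ consist of the points $z$ such that $c(z)$ occurs nowhere else on the line through $z$ in direction $i$. This set is countable on each such line. A point outside all the $B_i$ would give a corner on which $c$ is constant. Q.E.D.

Let $P'_n$ be the two-control problem obtained from $\Sigma_n$ with

$$b=\frac n{n+1},\qquad R=\{2^{-n-m}\mid m\in\overline{\mathbb N}\}, \tag{12}$$

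where $2^{-\infty}=0$, and with the following classes $\mathcal M_k$.

A *type* consists of integers $q,e\ge1$, finite sets $E_1,\dots,E_q\subset\mathbb N$, and an equivalence relation on the $q(n+1)$ coordinate places of a tuple $(z_1,\dots,z_q)\in X^q$. A tuple *fits* the type if its coordinates in equivalent places are equal, and those in inequivalent places differ within their first $e$ digits.

Call the type *admissible* if some tuple fits it and forms an obstruction with $E_1,\dots,E_q$. The pattern of equal coordinates determines which of the $z_t$ coincide and which form corners. Therefore all tuples that fit an admissible type form obstructions, and admissibility can be decided by a finite search. Every obstruction arises from some admissible type.

Enumerate the admissible types in a fixed computable order. Let $\mathcal M_k$ consist of the menus that have an obstruction of one of the first $k+1$ types.

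Code $m\in\mathbb N$ by the binary sequence with a single 1, in place $m$, and code ∞ by the zero sequence. Code the reward $2^{-n-m}$ by the code of $m$. A state of $P'_n$ is a countable family of points of $Y$, elements of $\overline{\mathbb N}$, and rewards. By interleaving their digits in a fixed computable order, we regard the state space $S'_n$ as a subset of $\{0,1\}^{\mathbb N}$.

Call a closed set of binary sequences *decidable* if an algorithm determines which specifications of finitely many digits extend to a member of the set.

**LEMMA 6.** *The set $S'_n$ is closed and decidable. Under either control, each digit of the next state is a copy of a digit of the present state at a computable place. The algorithms are uniform in $n$.*

*Proof.* Consider the menus of one admissible type. By (5), each component of such a menu is of one of three kinds: it is unrestricted, or it is a prescribed element of $\mathbb N$, or it equals one of finitely many points of $Y$. The only restriction on these points is that their initial segments of length $e$ be distinct.

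These menus form a continuous image of a compact set, and hence a closed set. To test a specification of finitely many digits, check it on the components of the first two kinds. Then check that the digits demanded of each of the finitely many points are consistent, and search for distinct initial segments compatible with them. Taking finite unions, we see that each $\mathcal M_k$ is closed and decidable.

A state of $P'_n$ consists of labels, menus and rewards. Each menu must lie in its class $\mathcal M_k$. The only conditions that link different components are (6) and (10). Condition (10) says that $r_j+\rho_{p_j}(\sigma)\le b$ for all σ, where $p_j$ is the table of $x_j$. Both conditions thus bound finite sums of rewards, and so $S'_n$ is closed.

A specification of finitely many digits extends to a state exactly when it extends for each component separately, and (6) and (10) hold after every reward with no specified digit 1 has been set to zero. Only finitely many rewards are then nonzero, so this is a finite test.

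The assertion about the next state is immediate from (8) and the definition of $P'$. Q.E.D.

Let $K$ consist of the two constant binary sequences and all sequences $0^n1y$ with $n\ge1$ and $y\in S'_n$. On the part with prefix $0^n1$, use the dynamics and costs of $P'_n$, leaving the prefix unchanged. Make the two constant sequences absorbing and cost free.

By Lemma 6, $K$ is compact and decidable. The dynamics preserve the prefixes, and by (12) the cost per stage on the $n$th part has absolute value at most $2^{-n}$. It follows that $f$ and $g$ are continuous on $K$, including at the zero sequence. It also follows that, given $N$, we can compute how many digits of the state determine $N$ digits of the next state and determine the cost to within $2^{-N}$.

On $K$ we have $-1\le J^*\le0$. The parts of $K$ are invariant, so its gap is the supremum of their gaps. By Lemmas 2–5, this supremum is

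$$\sup\Big(\{0\}\cup\Big\{\frac n{n+1}\ \Big|\ n\ge1,\ 2^{\aleph_0}>\aleph_n\Big\}\Big), \tag{13}$$

which is the right side of (4).

Identify $K$ with a subset of [0, 1] by the map $y\mapsto\sum_{j\ge0}2y_j3^{-j-1}$. Then $0,1\in K$. Extend $f(\cdot,u)$ and $g(\cdot,u)$ affinely across each interval of $[0,1]\setminus K$. The extensions are continuous, $f$ takes values in [0, 1], and $g\le0$. This is the problem $Q$.

**LEMMA 7.** *The problem $Q$ has the same gap as its restriction to $K$.*

*Proof.* Since $K$ is invariant, the gap of $Q$ is at least that of $K$. For the converse, let μ be a stationary policy that is ε-optimal on $K$, and let δ > 0.

Put $G=[0,1]\setminus K$, and join $x\in G$ to $f(x,u)$ by an edge whenever $f(x,u)\in G$. On each of the countably many intervals of $G$, the function $f(\cdot,u)$ is either injective or constant with its value in $K$. Hence each point of $G$ has countably many neighbors, and each connected component $H$ of this graph is countable.

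Form a problem whose states are the points of $H$ and one absorbing cost-free state. Keep the transitions within $H$. Replace each transition from $x\in H$ to a point $y=f(x,u)\in K$ by a transition to the absorbing state, at cost $g(x,u)+J_\mu(y)$. Since $J^*\le J_\mu\le J^*+\varepsilon$ on $K$, the optimal cost $J_H$ of this problem satisfies

$$J^*(x)\le J_H(x)\le J^*(x)+\varepsilon,\qquad x\in H. \tag{14}$$

In particular, $J_H$ and $J^*$ are infinite at the same points.

By Proposition 2 of [5], this countable problem has a δ-optimal stationary policy. Use such a policy on each $H$, and use μ on $K$. By (14), the resulting cost at $x\in G$ is at most $J^*(x)+\varepsilon+\delta$ when $J^*(x)$ is finite, and at most $-1/\delta$ otherwise. The combined policy is therefore $(\varepsilon+\delta)$-optimal for $Q$. Q.E.D.

It remains to give the algorithm for $h=f(\cdot,u)$ or $h=g(\cdot,u)$. Given $N$, list in increasing order the binary words of length $N$ that extend to points of $K$. Let $a_i\le b_i$ be the least and greatest points of $K$ beginning with the $i$th word. Since $K$ is decidable, these points can be computed digit by digit, and so the values $h(a_i)$ can be computed to any accuracy.

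Let $h_N$ equal $h(a_i)$ on $[a_i,b_i]$, and let it be affine on each $[b_i,a_{i+1}]$. The latter intervals have length at least $3^{-N}$, so $h_N$ is computable uniformly in $N$. The error $\sup|h-h_N|$ is at most the largest oscillation of $h$ on a set $K\cap[a_i,b_i]$. As observed after the definition of $K$, we can compute an $N$ that makes this oscillation as small as desired. No step of this algorithm depends on the value of $2^{\aleph_0}$.

Together with (13) and Lemma 7, this proves Proposition 1. Q.E.D.

**Proof of Proposition 2.** We now form $P$ and $P'$ with $b=1$, $R=[0,1]$, and every $\mathcal M_k$ equal to the set of all menus.

**LEMMA 8.** *Let κ be uncountable. Suppose that for each $X'\subset X$ with $|X'|<\kappa$, some assignment satisfies all constraints of Σ whose unknowns lie in $X'$. Then $\gamma(T)=0$ for every set $T$ of fewer than κ states of $P$. If $D=\mathbb N$, the same holds for $P'$.*

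*Proof.* Each table contains countably many menus, so fewer than κ menus occur in $T$. Choose one obstruction for each of them, and let $X'$ be the set of unknowns in these obstructions. Then $|X'|<\kappa$. By hypothesis and Lemma 1(a), one assignment serves all these menus. Lemma 2 gives $\gamma(T)=0$.

Each state of $P'$ involves countably many states of $P$, so the last assertion follows from Lemma 4. Q.E.D.

(a) ⇒ (b). We may assume that $|S|\ge\kappa$. Let $\mathcal U$ be a countably complete fine ultrafilter on $\mathcal P_\kappa(S)$. For each $T\in\mathcal P_\kappa(S)$, choose a stationary policy $\mu_T$ that is ε-optimal on $T$. Since $U(x)$ is countable, there is a unique control $\mu(x)$ with

$$\{T\mid\mu_T(x)=\mu(x)\}\in\mathcal U .$$

Let $x_0,x_1,\dots$ be a trajectory of μ. By fineness and countable completeness, some $T$ contains $x_0$ and satisfies $\mu_T(x_k)=\mu(x_k)$ for all $k$. Then $J_\mu(x_0)=J_{\mu_T}(x_0)$. Hence μ is ε-optimal.

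(b) ⇒ (c). Apply (b) with ε = 1/2.

(c) ⇒ (a). Let $|A|\ge\kappa$ and $Z=\mathcal P_\kappa(A)$. For $a\in A$, let $h_a$ be the indicator function of $\{B\in Z\mid a\in B\}$. Define Σ by taking all functions $h:Z\to\mathbb N$ as unknowns, with $D=\mathbb N$ and the following constraints:

1. For each $a\in A$, $c(h_a)=1$.
2. For each nonempty finite set $F$ of unknowns, there is a $B\in Z$ such that $c(h)=h(B)$ for all $h\in F$.

Let $X'$ be a set of fewer than κ unknowns. The functions $h_a$ are distinct, so $B=\{a\mid h_a\in X'\}$ belongs to $Z$. The assignment $c(h)=h(B)$ satisfies all constraints whose unknowns lie in $X'$.

By Lemma 8 and (c), the gap of $P'$ is less than 1. By Lemmas 3 and 4, Σ has a solution $c$. Put

$$\mathcal U=\{V\subset Z\mid c(1_V)=1\}.$$

By the second group of constraints, $\mathcal U$ agrees with some principal ultrafilter on any given finite family of subsets of $Z$. Hence $\mathcal U$ is an ultrafilter. By the first group, it is fine.

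Finally, let $V_0,V_1,\dots$ partition $Z$. Let $h$ take the value $j$ on $V_j$, and put $m=c(h)$. The constraint for $F=\{h,1_{V_m}\}$ gives a $B$ with $h(B)=m$ and

$$c(1_{V_m})=1_{V_m}(B)=1.$$

Thus every countable partition of $Z$ has a member in $\mathcal U$, and $\mathcal U$ is countably complete. Q.E.D.

To obtain Counterexample 2, take $|X|=\theta^+$ and $|D|=\theta$, with the constraints $c(z)\ne c(z')$ for $z\ne z'$. The problem $P$ has θ controls. There is no injection of $X$ into $D$, so $\gamma=1$ by Lemma 3. Every subset of $X$ of cardinality at most θ does inject into $D$. Lemma 8, with $\kappa=\theta^+$, therefore gives $\gamma(T)=0$ whenever $|T|\le\theta$.

## REFERENCES

1. J. Bagaria and M. Magidor, Group radicals and strongly compact cardinals, *Trans. Amer. Math. Soc.* **366** (2014), 1857–1877.
2. J. Bagaria and M. Magidor, On $\omega_1$-strongly compact cardinals, *J. Symbolic Logic* **79** (2014), 266–278.
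3. M. Bellare, O. Goldreich, and M. Sudan, Free bits, PCPs, and nonapproximability—towards tight results, *SIAM J. Comput.* **27** (1998), 804–915.
4. S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff, Learnability can be undecidable, *Nature Machine Intelligence* **1** (2019), 44–48.
5. D. P. Bertsekas and S. E. Shreve, Existence of optimal stationary policies in deterministic optimal control, *J. Math. Anal. Appl.* **69** (1979), 607–620.
6. D. Blackwell and S. Ramakrishnan, Stationary plans need not be uniformly adequate for leavable, Borel gambling problems, *Proc. Amer. Math. Soc.* **102** (1988), 1024–1027.
7. T. Jech, "Set Theory," 3rd ed., Springer, Berlin, 2003.
8. C. Kuratowski, Sur une caractérisation des alephs, *Fund. Math.* **38** (1951), 14–17.
9. D. Ornstein, On the existence of stationary optimal strategies, *Proc. Amer. Math. Soc.* **20** (1969), 563–569.
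10. T. Usuba, A note on δ-strongly compact cardinals, arXiv:2001.02124.
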